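# GDA-AM revisited: corrected convergence theorems for bilinear games, with short proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

GDA-AM (He et al., 2022) combines gradient descent ascent (GDA) with Anderson Mixing. Its main theorem asserts that, on a bilinear game, $p$ simultaneous steps divide the distance to equilibrium by a Chebyshev factor of degree $p$. This is false for every $p$, whatever mixing weights are used, so it has no proof at full strength. The best possible degree is $\lfloor p/2\rfloor$. We attain it, by a proof of a few lines, with a modified mixing rule. The same rule satisfies the inequality that He et al. state for alternating GDA, with their constants, and also a faster Chebyshev bound. For restarted GMRES, which their proofs analyze, both bounds hold for the residual, and the corrected simultaneous bound has a version for the distance with an absolute constant.

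## 1 Introduction

Bilinear games are the basic test for minimax algorithms, because GDA fails to converge on them. We consider

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n} f(x,y)=x^TAy+b_1^Tx+b_2^Ty,\qquad A\text{ invertible}.\tag{1}$$

Write $w=(x,y)$, let $w^*$ be the equilibrium, and put $N_t=\|w_t-w^*\|$. With $T_j$ the Chebyshev polynomial of the first kind, set

$$\kappa=\kappa(A^TA),\qquad \tau_j=T_j\Big(1+\frac2{\kappa-1}\Big).$$

We assume $\kappa>1$ wherever $\tau_j$ appears, so that $1=\tau_0<\tau_1<\cdots$.

The main theorem of He et al. (2022, Theorem 4.1) claims that simultaneous GDA-AM with table size $p$ and any step size $\eta$ satisfies

$$N_{(k+1)p}^2\le \tau_p^{-2}N_{kp}^2.\tag{2}$$

For $\|A\|=1$ and $0<\eta<2$, their Theorem 4.2 claims that alternating GDA-AM satisfies

$$N_{(k+1)p}^2\le K\Big(\frac rc\Big)^pN_{kp}^2,\qquad K=\sqrt{\frac{2+\eta}{2-\eta}}.\tag{3}$$

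Here $G$ is the GDA iteration matrix, and the disk with center $c>0$ and radius $r$ contains the eigenvalues of $I-G$.

Neither claim holds for the algorithm as printed. We therefore ask: *what are the correct statements, and how little is needed to prove them?*

**Our contributions:**

- We disprove (2) for every $p$ and every choice of weights, including restarted GMRES (Proposition 1). What we prove in its place is a correction, not the printed theorem.
- With a modified mixing rule, we prove (2) with the optimal degree $\lfloor p/2\rfloor$, and (3) with no loss (Theorems 4.1 and 4.2). The proofs use no equivalence theorem between Anderson Mixing and GMRES, no extremal problem on two intervals, and no computation of eigenvectors.
- We give a Chebyshev rate for the alternating scheme, and a per-cycle distance bound for simultaneous GMRES with no condition-number prefactor.

The simultaneous contraction proof is the classical Chebyshev argument, and we do not claim to shorten that argument. The main simplification is in the alternating case. Appendix A credits the known ingredients.

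## 2 Preliminaries and background

Norms are Euclidean unless stated otherwise, and arithmetic is exact.

### 2.1 Minimax optimization

One GDA step $g(x,y)=(x',y')$ sets $x'=x-\eta\nabla_xf(x,y)$ and

$$\text{Simultaneous: } y'=y+\eta\nabla_yf(x,y),\qquad \text{Alternating: } y'=y+\eta\nabla_yf(x',y).$$

For (1), $g$ is affine and $w^*$ is its only fixed point. Thus $g(w)-w^*=G(w-w^*)$, with $I-G$ invertible. We write $R_t=\|g(w_t)-w_t\|$ for the residual norm.

### 2.2 Fixed-point iteration and Anderson Mixing (AM)

AM (Anderson, 1965) sets $w_{t+1}=\sum_i\beta_ig(w_i)$, where $i$ runs over a table of recent iterates. The weights sum to one and minimize $\|\sum_i\beta_i(g(w_i)-w_i)\|$. The table either holds the last $p+1$ iterates or is restarted every $p$ steps. GDA-AM applies this procedure to the GDA map.

### 2.3 AM and GMRES

Let $\mathcal P_p$ be the set of real polynomials $P$ of degree at most $p$ with $P(1)=1$. The affine hull of $w,g(w),\dots,g^p(w)$ is

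$$\mathcal H_p(w)=\{w^*+P(G)(w-w^*):P\in\mathcal P_p\}.\tag{4}$$

Applying $g$ raises the degree by one, and affine combinations do not raise it. Hence AM has $w_p\in\mathcal H_p(w_0)$ for any weights. A cycle of restarted GMRES (Saad and Schultz, 1986) returns the point of $\mathcal H_p(w_0)$ with the smallest residual. The two points need not agree.

## 3 GDA with mixing once per cycle

We take plain GDA steps and mix only at the end of each cycle.

> **Algorithm 1** (one cycle, from $w_{kp}$ to $w_{(k+1)p}$)
>
> 1. Set $u_0=w_{kp}$, $u_{i+1}=g(u_i)$ and $d_i=u_{i+1}-u_i$.
> 2. For simultaneous GDA, set $v_i=u_i$. For alternating GDA, let $v_i$ have the $x$-part of $u_{i+1}$ and the $y$-part of $u_i$.
> 3. Return $w=\sum_{i=0}^p\beta_iu_i$, where $\sum_i\beta_i=1$ and the weights follow one of two rules.
>    - **Rule (R):** minimize $\|\sum_{i=0}^p\beta_id_i\|$.
>    - **Rule (N):** solve $\langle w-v_j,d_j\rangle=0$ for $j=0,\dots,p-1$.

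Rule (R) keeps Anderson's weights. Since $\sum_i\beta_id_i=g(w)-w$, it is exactly restarted GMRES.

Rule (N) uses $p$ GDA steps and one $p\times p$ linear system. With $D=[d_0,\dots,d_{p-1}]$, it returns $u_0+D\alpha$, where $D^TD\alpha=(\langle v_j-u_0,d_j\rangle)_j$. It requires neither $w^*$ nor the singular values of $A$. Lemma 1 in Appendix B.2 shows that it returns the point of $\mathcal H_p(u_0)$ nearest to $w^*$.

## 4 Convergence results

Throughout, $p\ge1$ and $m=\lfloor p/2\rfloor$. The proofs are in Appendix B.

### 4.1 Bilinear games

Put

$$S=\begin{bmatrix}0&A\\-A^T&0\end{bmatrix},\qquad M=S^TS=-S^2=\begin{bmatrix}AA^T&0\\0&A^TA\end{bmatrix}.$$

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $M$, so $\kappa=\lambda_+/\lambda_-$. Define

$$\xi(\lambda)=\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-},\qquad q(\lambda)=\frac{T_m(\xi(\lambda))}{\tau_m}.$$

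Since $M$ is symmetric and $|T_m|\le1$ on $[-1,1]$,

$$\deg q=m,\qquad q(0)=1,\qquad\|q(M)\|\le1/\tau_m.\tag{5}$$

### 4.2 Simultaneous updates

Here $G=I-\eta S$, and so

$$(I-G)^2=-\eta^2M.\tag{6}$$

**Theorem 4.1** (Global convergence for simultaneous updates). *For every $\eta>0$, Algorithm 1 satisfies*

$$N_{(k+1)p}\le N_{kp}/\tau_m\ \text{ under rule (N)},\qquad R_{(k+1)p}\le R_{kp}/\tau_m\ \text{ under rule (R)}.$$

*In particular, both versions converge linearly to $w^*$ from every starting point when $p\ge2$.*

So rule (N) achieves the factor printed in (2) with cycles of length $2p$. No choice of weights guarantees it with shorter cycles.

**Proposition 1** (Sharpness). *For every $p\ge1$ and $\kappa>1$, there are a game (1) with $\kappa(A^TA)=\kappa$ and a point $w_0\ne w^*$ such that, for every $\eta>0$,*

$$\|w-w^*\|\ge N_0/\tau_m>N_0/\tau_p\qquad\text{for all }w\in\mathcal H_p(w_0).$$

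*Hence (2) fails for truncated AM, restarted AM and restarted GMRES.*

Under rule (R), the distance need not contract by $1/\tau_m$ (Section 5). When $\tau_m$ is large, however, the loss is at most a factor of about two.

**Proposition 2** (Distance bound for GMRES). *For simultaneous updates with $p\ge2$ and $\eta>0$, rule (R) satisfies*

$$N_{(k+1)p}^2\le\frac4{\tau_m^2-1}\,N_{kp}^2.$$

### 4.3 Alternating updates

Performing the two half-steps, and undoing them, gives

$$G=\begin{bmatrix}I&-\eta A\\\eta A^T&I-\eta^2A^TA\end{bmatrix},\qquad G^{-1}=\begin{bmatrix}I-\eta^2AA^T&\eta A\\-\eta A^T&I\end{bmatrix}.$$

The counterpart of (6) is therefore

$$2I-G-G^{-1}=\eta^2M.\tag{7}$$

**Theorem 4.2** (Global convergence for alternating updates). *Let $\|A\|=1$ and $0<\eta<2$. Take any disk with center $c>0$ and radius $r$ that contains the eigenvalues of $I-G$. There is such a disk with $r<c$. Put*

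$$\gamma=\min\{1,\ K(r/c)^p,\ K/\tau_m\}.$$

*Then Algorithm 1 satisfies*

$$N_{(k+1)p}\le\gamma N_{kp}\ \text{ under rule (N)},\qquad R_{(k+1)p}\le\gamma R_{kp}\ \text{ under rule (R)}.$$

*In particular, rule (N) satisfies (3) for every $p$, and both versions converge globally when $\gamma<1$.*

If $\kappa=1$, omit the third term of $\gamma$.

### 4.4 Discussion of obtained rates

The bound $K/\tau_m$ improves on (3) for ill-conditioned games. The proof of Theorem 4.2 shows that every eigenvalue $z$ of $G$ has modulus one. The point $1-(1-z)/c$ lies on the line through $1$ and $z$, and is closest to the origin at the midpoint, where $c=2$. By (7), the best disk therefore has

$$\frac rc=\max_z\frac{|1+z|}2=\sqrt{1-\frac{\eta^2}{4\kappa}}.$$

For fixed $\eta$, the disk bound needs $p$ of order $\kappa$ to halve the distance. The Chebyshev bound needs only order $\sqrt\kappa$.

For alternating GMRES, Theorem 4.2 recovers global convergence under the condition $K(r/c)^p<1$ of He et al. It does so through the residual. We do not settle whether the per-cycle distance inequality (3) holds for GMRES in that range.

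## 5 An example

Take $A=\operatorname{diag}(1,2)$, $b_1=b_2=0$, $x_0=(2,1)$, $y_0=0$ and $p=2$, with simultaneous updates. Then $\kappa=4$, $\tau_1=5/3$, $\tau_2=41/9$ and $N_0^2=5$. The set $\mathcal H_2(w_0)$ consists of the points

$$x=(2-2t,\ 1-4t),\qquad y=(s,s),\qquad s,t\in\mathbb R.$$

The squared distance to $w^*=0$ is $4(1-t)^2+(1-4t)^2+2s^2$, which is least at $s=0$, $t=2/5$. The squared residual is $\eta^2[4(1-t)^2+4(1-4t)^2+5s^2]$, which is least at $s=0$, $t=5/17$.

| | $N_2^2/N_0^2$ |
|---|---|
| Upper bound claimed in (2) | $81/1681\approx0.048$ |
| Rule (N), the best of all weights | $9/25=\tau_1^{-2}=0.36$ |
| Rule (R), that is, GMRES | $117/289\approx0.405$ |
| GDA-AM (see Appendix B.1) | $1+8\eta^2/5$ |

## 6 Conclusion

Mixing GDA iterates solves bilinear games at a Chebyshev rate. For simultaneous updates, the optimal degree is half the number of steps. Once the mixing rule minimizes the quantity being bounded, each convergence proof reduces to exhibiting one polynomial in $G$.

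## A Related work

Walker and Ni (2011) relate AM to GMRES when the latter does not stagnate, and Potra and Engler (2011) describe what happens otherwise. Tang et al. (2024) already note that AM repeats its first iterate on skew-symmetric systems. Appendix B.1 applies that observation to (2) and (3).

Rule (R) is reduced rank extrapolation (see Sidi, 1988). For simultaneous updates, rule (N) returns the $m$th iterate of the method of Craig (1955). This identification and the halving of the degree follow from Greif and Varah (2009) and Eisenstat (2015), so Theorem 4.1 is classical in substance. Its polynomial also appears in the first half of the proof of He et al.

Optimal rates and lower bounds for bilinear games are given by Azizian et al. (2020), Ibrahim et al. (2020), and Shugart and Altschuler (2025). The last paper obtains the Chebyshev rate from pairs of GDA steps. Proposition 1 uses the standard interpolation construction of worst cases for conjugate gradients (see Greenbaum, 1979). The polynomial in Proposition 2 is a truncated series of the kind used in Szegő's theory of weighted extremal polynomials.

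For alternating GDA, the conserved quadratic form is that of Bailey et al. (2020). Kim and Bailey (2025) use this invariant to derive linear equations for the equilibrium, and theirs is the closest precedent for the alternating rule (N). We are not aware of earlier statements of Proposition 2 or of the bound $K/\tau_m$ in Theorem 4.2. None of the cited results is used in the proofs below.

## B Theoretical results

### B.1 Difficulties in the original analysis

Three steps in the argument of He et al. fail.

**The degree.** The last step of their proof of (2) passes from the eigenvalues of $\eta S$ to those of $\eta^2M$ but keeps the degree $p$. A polynomial of degree $p$ in $M$ has degree $2p$ in $S$.

**The norm.** Both proofs treat the polynomial that minimizes the residual as if it also minimized the distance. Section 5 shows that the minimizers differ.

**The identification of AM with GMRES.** Let $w_1=g(w_0)$, $d_0=w_1-w_0$ and $d_1=g(w_1)-w_1$. Suppose that $d_1-d_0$ is nonzero and orthogonal to $d_0$. If the table holds $w_0$ and copies of $w_1$ with total weight $t$, then AM minimizes

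$$\|d_0+t(d_1-d_0)\|^2=\|d_0\|^2+t^2\|d_1-d_0\|^2.$$

It chooses $t=0$ and returns $w_1$ again. By induction, $w_p=w_1$.

For simultaneous GDA, $d_1-d_0=-\eta Sd_0$, so this happens from every $w_0\ne w^*$. Since $d_0\perp w_0-w^*$, we get $N_p^2=N_0^2+\|d_0\|^2>N_0^2$.

For alternating GDA, take $f=xy$, $\eta=1$ and $w_0=(1,1)$. Then $d_0=(-1,0)$ and $d_1=(-1,-1)$, so $w_p=(0,1)$ for every $p$. With $c=2$ and $r=\sqrt3$, the right side of (3) at $k=0$ tends to zero as $p\to\infty$. Thus (3) also fails for GDA-AM.

These statements concern exact arithmetic. We make no claim about the implementation or experiments of He et al.

### B.2 Proofs of the theorems

Write $e=w_{kp}-w^*$ and $e'=w_{(k+1)p}-w^*$.

**Lemma 1.** *Each rule determines a unique point. For every $P\in\mathcal P_p$,*

$$\|e'\|\le\|P(G)e\|\ \text{ under (N)},\qquad\|(I-G)e'\|\le\|P(G)(I-G)e\|\ \text{ under (R)}.$$

**Proof.** Rule (R) minimizes $\|(I-G)(w-w^*)\|$ over $\mathcal H_p(u_0)$, and $I-G$ is invertible. So its claim follows from (4).

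For rule (N), note that $\nabla_xf$ depends only on $y$, and $\nabla_yf$ only on $x$. Hence $d_j=-\eta S(v_j-w^*)$ in both schemes. Since $S$ is skew-symmetric, $\langle v_j-w^*,d_j\rangle=0$. The rule therefore says that $w-w^*$ is orthogonal to $d_0,\dots,d_{p-1}$. These vectors span the directions of $\mathcal H_p(u_0)$, so the rule characterizes the orthogonal projection of $w^*$ onto that set. Now use (4). ∎

It remains to find $P\in\mathcal P_p$ with $\|P(G)\|$ small.

**Proof of Theorem 4.1.** Take $P(z)=q(-(1-z)^2/\eta^2)$. It has degree $2m\le p$, and $P(1)=1$. By (6), $P(G)=q(M)$, whose norm is at most $1/\tau_m$ by (5). Apply Lemma 1. Convergence under rule (R) follows from $N_t\le\|(I-G)^{-1}\|R_t$. ∎

**Proof of Theorem 4.2.** Let $Q(x,y)=\|x\|^2+\|y\|^2-\eta x^TAy$. For $(x',y')=G(x,y)$ we have $x'=x-\eta Ay$ and $y'=y+\eta A^Tx'$. Substituting for $x$ on the left and for $y'$ on the right gives

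$$Q(x,y)=\|x'\|^2+\|y\|^2+\eta x'^TAy=Q(x',y').$$

Since $\|A\|=1$,

$$(1-\eta/2)\|w\|^2\le Q(w)\le(1+\eta/2)\|w\|^2.$$

So $Q$ defines an inner product for which $G$ is orthogonal. The eigenvalues of $G$ therefore have modulus one, and the operator norm of a real polynomial $P(G)$ in this inner product equals its spectral radius. Returning to the Euclidean norm,

$$\|P(G)\|\le K\max_{z\in\operatorname{spec}G}|P(z)|.\tag{8}$$

No eigenvalue equals $1$, so the disk with $c=2$ and $r=\max_z|1+z|$ contains the eigenvalues of $I-G$ and has $r<c$.

Now apply Lemma 1 with one polynomial of $\mathcal P_p$ for each term of $\gamma$.

1. The polynomial $P=1$ has $\|P(G)\|=1$.
2. The polynomial $P(z)=(1-(1-z)/c)^p$ has $\|P(G)\|\le K(r/c)^p$, by (8).
3. The polynomial $P(z)=z^mq((2-z-z^{-1})/\eta^2)$ has degree $2m$. By (7), $P(G)=G^mq(M)$. Its norm is at most $K/\tau_m$, by (8) applied to $z^m$ and by (5).

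Finally, $\gamma^2\le\gamma\le K(r/c)^p$, which gives (3) under rule (N). ∎

### B.3 Proofs of the propositions

**Proof of Proposition 1.** Take $b_1=b_2=0$ and $w_0=(x,0)$ with $x\ne0$. For $P\in\mathcal P_p$, the matrix $P(I-\eta S)$ is a polynomial in $S$ of degree at most $p$ with constant term $1$. Odd powers of $S$ send $w_0$ to vectors with zero $x$-part. So the $x$-part of any $w\in\mathcal H_p(w_0)$ is $h(AA^T)x$, for some polynomial $h$ with $\deg h\le m$ and $h(0)=1$. If $m=0$, then $h=1$, and any $A$ with the given $\kappa$ proves the claim.

For $m\ge1$, take $\lambda_-=1$ and $\lambda_+=\kappa$. Define $1=\lambda_0<\dots<\lambda_m=\kappa$ by $\xi(\lambda_j)=\cos(j\pi/m)$. For every $h$ as above, Lagrange interpolation at $0$ gives

$$1=\sum_{j=0}^m\ell_jh(\lambda_j),\qquad\ell_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$

The sign of $\ell_j$ is $(-1)^j$, and $q(\lambda_j)=(-1)^j/\tau_m$. Taking $h=q$ shows that $\sum_j|\ell_j|=\tau_m$.

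Choose $A=\operatorname{diag}(\sqrt{\lambda_j})$ and $x=(\sqrt{|\ell_j|})_j$, so that $N_0^2=\tau_m$. By Cauchy–Schwarz,

$$1\le\tau_m\sum_j|\ell_j|h(\lambda_j)^2=\tau_m\|h(AA^T)x\|^2\le\tau_m\|w\|^2.$$

Hence $\|w\|^2\ge1/\tau_m=N_0^2/\tau_m^2$. ∎

The pseudocode of He et al. has a minus sign in the $y$-update, unlike their definition of GDA. We read this as a misprint. The proof above works for either sign.

**Proof of Proposition 2.** Let $\deg h\le m$ and $h(0)=1$. By (6) and Lemma 1, $\|Se'\|\le\|Sh(M)e\|$. Since $S^TS=M$,

$$\|e'\|\le\frac{\|Se'\|}{\sqrt{\lambda_-}}\le\|e\|\max_{\lambda\in[\lambda_-,\lambda_+]}\sqrt{\lambda/\lambda_-}\,|h(\lambda)|.\tag{9}$$

We choose $h$ to cancel the weight $\sqrt{\lambda/\lambda_-}$. Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\xi(0)=(\rho+\rho^{-1})/2$ and $\tau_j=(\rho^j+\rho^{-j})/2$. Writing $\xi(\lambda)=\cos\phi$, we have

$$\frac\lambda{\lambda_-}=\frac{\xi(0)-\cos\phi}{\xi(0)-1}=\frac{|1-\rho \mathrm e^{-i\phi}|^2}{(1-\rho)^2}.$$

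Let $F(\lambda)=\sum_{j=0}^{2m}\rho^jT_{|m-j|}(\xi(\lambda))$, a polynomial of degree $m$. Summing two geometric series gives

$$|F(\lambda)|=\Big|\operatorname{Re}\Big(\mathrm e^{im\phi}\sum_{j=0}^{2m}(\rho \mathrm e^{-i\phi})^j\Big)\Big|\le\frac{1+\rho^{2m+1}}{|1-\rho \mathrm e^{-i\phi}|},$$

$$F(0)\ge\frac12\sum_{j=0}^{2m}\rho^{2j-m}=\frac{1-\rho^{4m+2}}{2\rho^m(1-\rho^2)}.$$

With $h=F/F(0)$, the maximum in (9) is therefore at most

$$\frac{2(1+\rho)\rho^m}{1-\rho^{2m+1}}\le\frac4{\rho^{-m}-\rho^m}=\frac2{\sqrt{\tau_m^2-1}}.\qquad∎$$
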